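# Least squares under Loewner shape constraints: rank-adaptive risk bounds in every dimension and Monte Carlo error estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paired autocovariance matrices of a reversible Markov chain are decreasing and convex in the Loewner order. That order is not a lattice, and the scalar tools for exploiting such constraints fail. We prove an oracle inequality, with leading constant one and all constants independent of the dimension, for least squares under Loewner monotonicity, convexity, or any higher order analogue. The errors may be dependent, provided their partial sums grow at the square-root rate in operator norm, in a moment of order greater than two. The estimator adapts to the total rank of the jumps or kinks of the sequence. For isotropic Gaussian errors it is minimax rate optimal over bounded variation classes in every dimension, up to an additive logarithmic term. For a stationary reversible chain in $\mathbb R^p$ satisfying a concentration condition, we estimate the whole paired autocovariance sequence from $n$ draws, without a bandwidth, with squared error per dimension of order $\{(p+\log n)/n\}^{1-\epsilon}$. We also obtain finite-sample Loewner bounds for an estimator of the Monte Carlo error.

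*Keywords:* Autocovariance estimators, Convex minorants, Isotonic regression, Loewner order, Markov chain Monte Carlo, Minimax rates, Oracle inequalities.

## 1 Introduction

Markov chain Monte Carlo estimates an expectation $\mu\in\mathbb R^p$ by an average

$$\hat\mu_n\equiv n^{-1}\sum_{i=1}^n\beta_i,\qquad \beta_i=g(X_i),$$

along a Markov chain $\{X_i\}$, which we take to be stationary and reversible. Let $G_k$ be the lag $k$ autocovariance matrix of $\{\beta_i\}$, and let $\Gamma_j\equiv G_{2j}+G_{2j+1}$. When the $G_k$ are absolutely summable, the Monte Carlo error $n\,\mathrm{var}[\hat\mu_n]$ converges to

$$H_0\equiv-G_0+2\sum_{j\ge0}\Gamma_j .$$

For $p=1$, Geyer (1992) observed that $\Gamma_j$ is nonnegative, decreasing and convex, and he imposed these properties on the empirical sequence by taking minorants. Kosorok (1998) carried the idea to $p>1$. The same properties then hold in the Loewner order, in which $A\le B$ means that $B-A$ is positive semidefinite.

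The multivariate program meets an obstacle. Two symmetric matrices have a least upper bound only when they are comparable (Kadison, 1951), so greatest monotone and convex matrix minorants need not exist. Later work has taken other routes. Dai and Jones (2017) truncate the empirical sequence by a determinant rule. Banerjee and Vats (2024) combine univariate estimates with batch means. Song and Berg (2023) start from the scalar moment least squares estimator of Berg and Song (2023), applied to linear combinations of coordinates. These papers establish asymptotic conservativeness or consistency for fixed $p$.

Our goal is to answer the underlying question: how accurately can a matrix sequence be recovered from noise using only its shape in the Loewner order, and how does the answer depend on $p$? We replace minorants by least squares and obtain three results.

1. Under a moment bound on partial sums of the errors, least squares satisfies an oracle inequality with constants independent of $p$ (Theorem 1). A jump costs in proportion to its *rank*, even though the directions of the jumps are unknown and the jumps need not commute.
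2. For isotropic Gaussian errors, we find the exact order of the worst case risk of least squares, jointly in the length, dimension, variation and noise level. It agrees with the minimax risk up to an additive logarithmic term (Theorem 2).
3. For chains satisfying a concentration condition, the sequence $\{\Gamma_j\}$ can be estimated at nearly the rate of a single sample covariance matrix (Theorem 3). One of our two estimators also gives finite-sample bounds for $H_0$ in all directions at once (Theorem 4). In an example, no lag window or truncation rule attains the rate of Theorem 3, even with oracle tuning (Proposition 1).

The closest earlier results are scalar. Risk bounds for monotone and convex least squares are due to Zhang (2002), Chatterjee et al (2015), Guntuboyina and Sen (2015) and Chatterjee (2016), and Bellec (2018) obtained leading constant one. Chatterjee et al (2018) and Flammarion et al (2019) treat matrices ordered entry by entry, where the constraint sets are built from polyhedra. The two complexity measures of the latter paper are commutative counterparts of those in (3) and (4) below. Estimation under Loewner restrictions goes back at least to Calvin and Dykstra (1991), who studied duality and algorithms, and conic projections are also used to denoise correlation functions in lattice field theory (Abbott et al, 2026). We know of no earlier risk bounds under Loewner shape constraints with the correct dependence on the dimension.

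Section 2 presents the general theory, and Section 3 applies it to Markov chains. Section 4 works out a small example. All proofs are in Section 5.

## 2 Monotone and convex matrix sequences

Let $\mathbf M^p$ be the space of real symmetric $p\times p$ matrices, with identity $I_p$ and inner product $\langle A,B\rangle=\mathrm{tr}(AB)$. Write $\|A\|$ for the Frobenius norm, $\|A\|_{op}$ for the operator norm, and $A^+$ for the positive part. For sequences $F=(F_0,\dots,F_{m-1})$ in $\mathbf M^p$, put $\langle F,F'\rangle=\sum_j\langle F_j,F_j'\rangle$, $\|F\|^2=\langle F,F\rangle$ and $\Delta F_j=F_{j+1}-F_j$. For $1\le r<m$, define

$$\mathcal C_r\equiv\{F:\ \Delta^rF_j\ge0\ \text{ for }0\le j<m-r\}.$$

Thus $\mathcal C_1$ consists of the increasing sequences and $\mathcal C_2$ of the convex ones. A change of sign covers decreasing and concave sequences.

We first explain why least squares is the natural replacement for minorants. Lemmas 1–3 of Kosorok (1998) treat $A+[B-A]^+$ as the least upper bound of $A$ and $B$. For $A=\mathrm{diag}(1,0)$ and $B=\mathrm{diag}(0,1)$ this matrix is $I_2$, but

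$$\begin{bmatrix}2&\sqrt2\\ \sqrt2&2\end{bmatrix}$$

dominates $A$ and $B$ without dominating $I_2$. Likewise $(A,B,A)$ has no greatest convex minorant, since the middle term would be a greatest lower bound of $A$ and $B$. The usual optimality conditions for projection onto a cone supply a substitute.

**LEMMA 1** *Let $Y_0,\dots,Y_{m-1}\in\mathbf M^p$ and $S_j=\sum_{i<j}Y_i$. There is exactly one convex sequence $K_0,\dots,K_m$ with $K_0=S_0$, $K_m=S_m$, and*

$$K_j\le S_j,\qquad\langle S_j-K_j,\Delta^2K_{j-1}\rangle=0\qquad(0<j<m).$$

*Its increments form the least squares projection of $Y$ onto $\mathcal C_1$. No other convex minorant of $S$ lies above $K$. In particular, $K$ is the greatest convex minorant whenever one exists.*

Now suppose that we observe $Y_j=\Theta_j+Z_j$ for $0\le j<m$, where $\Theta$ is a fixed sequence in $\mathbf M^p$. Our only assumption on the errors is that, for some $q>2$ and $\nu>0$,

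$$\Big(E\Big\|\sum_{j\in I}Z_j\Big\|_{op}^q\Big)^{1/q}\le\nu|I|^{1/2}\quad\text{for every interval }I\subset\{0,\dots,m-1\}.\tag{1}$$

The errors need not be independent, stationary or centered, and $\nu$ need not be known. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $r$ and $q$.

A *dyadic interval* is a set $I=\{a\ell,\dots,(a+1)\ell-1\}$, where $a\ge0$ is an integer and $\ell\in\{1,2,4,\dots\}$. Put $I^*=\{(a-1)\ell,\dots,(a+2)\ell-1\}$, and call $I$ *interior* if $I^*\subset\{0,\dots,m-r-1\}$. For $F\in\mathcal C_r$ and interior $I$, define

$$A_I\equiv|I|^{r-1/2}\sum_{j\in I^*}\Delta^rF_j,\qquad
\mathrm{df}_\nu(F)\equiv p\log(em)+\sum_{I\text{ interior}}\mathrm{tr}\big[A_I(\nu I_p+A_I)^{-1}\big].$$

Each trace is a smoothed count of the directions in which $F$ departs detectably from a polynomial of degree less than $r$ near $I$. The sum is a matrix analogue of the ideal risk of Donoho and Johnstone (1994). We also define the *total rank* and the *variation matrix*,

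$$R(F)\equiv p+\sum_j\mathrm{rank}(\Delta^rF_j),\qquad V(F)\equiv m^{r-1}\sum_j\Delta^rF_j .$$

For $r=1$, $V(F)=F_{m-1}-F_0$. The following is our main result.

**THEOREM 1** *Let $\mathcal K$ be a nonempty closed convex subset of $\mathcal C_r$, and let $\widehat\Theta$ minimize $\|Y-F\|$ over $F\in\mathcal K$. Under (1), for every $\Theta$,*

$$E\|\widehat\Theta-\Theta\|^2\le\inf_{F\in\mathcal K}\left\{\|F-\Theta\|^2+C\nu^2\,\mathrm{df}_\nu(F)\right\}.\tag{2}$$

*Moreover, if $F\in\mathcal C_r$ and $v_1,\dots,v_p$ are the eigenvalues of $V(F)$, then*

$$\mathrm{df}_\nu(F)\le C\,R(F)\log\frac{emp}{R(F)},\tag{3}$$

$$\mathrm{df}_\nu(F)\le p\log(em)+C\sum_{i=1}^p\left(\frac{mv_i^2}{\nu^2}\right)^{1/(2r+1)}.\tag{4}$$

To assess these bounds, consider the *Gaussian model*, in which the $Z_j$ are independent and $\langle Z_j,A\rangle\sim N(0,\sigma^2\|A\|^2)$ for all $A\in\mathbf M^p$. The standard estimate $E\|Z_j\|_{op}^4\le C\sigma^4p^2$ (Vershynin, 2018, Section 4.4) gives (1) with $q=4$ and $\nu=C\sigma\sqrt p$.

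For example, let $r=1$ and $m\ge p$. Let $\Theta_j$ be a fixed positive multiple of the projection onto the first $\lfloor pj/m\rfloor$ vectors of an unknown orthonormal basis. This sequence has $p$ constant pieces, and fitting a free matrix on each piece has risk of order $\sigma^2p^3$, even when the change points are known. But $R(\Theta)<2p$, so least squares over $\mathcal C_1$ has risk at most $C\sigma^2p^2\log(em)$. Similarly, when $V(\Theta)=vI_p$, the power term in the risk bound given by (4) is smaller by a factor $p^{1/(2r+1)}$ than the sum of $p^2$ scalar bounds with variation $v$.

The next theorem shows that these powers of $p$ are correct. The infima are over all estimators $T$, and $\asymp$ denotes equality up to factors depending only on $r$.

**THEOREM 2** *In the Gaussian model, let $\widehat\Theta$ be least squares over $\mathcal C_r$.*

*(i) For $v\ge0$, let $\mathcal F=\{\Theta\in\mathcal C_r:V(\Theta)\le vI_p\}$ and $k=\{mv^2/(\sigma^2p)\}^{1/(2r+1)}$. Then*

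$$\sup_{\mathcal F}E\|\widehat\Theta-\Theta\|^2\asymp\sigma^2p^2\min\{m,\ k+\log(em)\},$$

$$\inf_T\sup_{\mathcal F}E\|T-\Theta\|^2\ge c\,\sigma^2p^2\min\{m,\ k+1\}.$$

*(ii) For $p\le R\le mp$, let $\mathcal F'=\{\Theta\in\mathcal C_r:R(\Theta)\le R\}$. Then*

$$\tfrac14\sigma^2pR\le\inf_T\sup_{\mathcal F'}E\|T-\Theta\|^2\le\sup_{\mathcal F'}E\|\widehat\Theta-\Theta\|^2\le C\sigma^2pR\log\frac{emp}R .$$

Thus, whenever $\log(em)\le k\le m$, the minimax risk per matrix over $\mathcal F$ has order

$$p\,v^{2/(2r+1)}\left(\sigma^2p/m\right)^{2r/(2r+1)},$$

and least squares attains it without knowing $v$ or $\sigma$. The classical exponents $2/3$ and $4/5$ therefore persist uniformly in the dimension.

## 3 Autocovariance and Monte Carlo error estimators

Let $\widehat G_k$ be the symmetric part of $n^{-1}\sum_{i=1}^{n-k}(\beta_i-\hat\mu_n)(\beta_{i+k}-\hat\mu_n)^T$, and let $\widehat\Gamma_j=\widehat G_{2j}+\widehat G_{2j+1}$. Put

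$$\delta\equiv\{(p+\log n)/n\}^{1/2},\qquad m\equiv\lfloor1/(2\delta^2)\rfloor .$$

For $1\le s\le\infty$, let $\mathcal G_s$ consist of the sequences of length $m$ satisfying $(-1)^t\Delta^tF_j\ge0$ for all integers $0\le t\le s$ and $0\le j<m-t$. Reversibility implies $(\Gamma_0,\dots,\Gamma_{m-1})\in\mathcal G_\infty$. The cones $\mathcal G_1$ and $\mathcal G_2$ express the constraints behind the initial monotone and initial convex sequence estimators.

Define the multiscale norm

$$\|F\|_{ms}\equiv\max_I|I|^{-1/2}\Big\|\sum_{j\in I}F_j\Big\|_{op},$$

where $I$ runs over all intervals in $\{0,\dots,m-1\}$. Our two estimators are

$$\widetilde\Gamma\equiv\arg\min_{F\in\mathcal G_s}\|\widehat\Gamma-F\|,\qquad
\check\Gamma\in\arg\min_{F\in\mathcal G_s}\|\widehat\Gamma-F\|_{ms},$$

with any measurable choice in the second case. Both are set to zero for $j\ge m$. Each solves a semidefinite program, and neither requires any knowledge of the mixing rate.

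We use one of the following conditions.

**(A)** For every unit vector $u$, every $N$, and every convex 1-Lipschitz function $f$ on $\mathbb R^N$, the variable $W=f(u^T\beta_1,\dots,u^T\beta_N)$ satisfies $\Pr(|W-EW|\ge t)\le2e^{-t^2/\kappa}$ for all $t>0$.

**(B)** The transition operator has norm less than one on the mean zero functions in $L^2$, and $E|\beta_1|^{2q}<\infty$ for some $q>2$.

Condition (A) holds for Gaussian chains with $\sum_{k\in\mathbb Z}G_{|k|}\cos(k\omega)\le(\kappa/2)I_p$ for all $\omega$. It also follows from a quadratic transportation inequality for the path with a constant independent of $N$; see Djellout et al (2004) for such inequalities. The first part of (B) is the spectral form of geometric ergodicity for reversible chains (Roberts and Rosenthal, 1997).

**THEOREM 3** *Let the chain be stationary and reversible, and let $1\le r<m$ and $r\le s\le\infty$.*

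*(i) Under (A), with $C$ depending only on $r$,*

$$\frac1p\,E\sum_{j=0}^\infty\|\widetilde\Gamma_j-\Gamma_j\|^2\le C\kappa^2\left(\frac{p+\log n}{n}\right)^{1-1/(2r+2)},$$

*and the same bound holds for $\check\Gamma$.*

*(ii) For a fixed chain satisfying (B), $E\sum_{j\ge0}\|\widetilde\Gamma_j-\Gamma_j\|^2=O(n^{-1+1/(2r+2)})$.*

Monotonicity gives the exponent $3/4$ and convexity gives $5/6$. The single choice $s=\infty$ gives every exponent below one as $\delta\to0$. For comparison, the sample covariance matrix of $n$ independent standard normal vectors has squared error per dimension of order $p/n$.

For the Monte Carlo error, define

$$\check H_\ell\equiv-\widehat G_0+2\sum_{j<\ell}\check\Gamma_j,\qquad1\le\ell\le m .$$

**THEOREM 4** *For a stationary reversible chain satisfying (A), with probability at least $1-2e^{-p}/n$,*

$$H_0-2\sum_{j\ge k}\Gamma_j-C\kappa\delta\sqrt k\,I_p\ \le\ \check H_\ell\ \le\ H_0+C\kappa\delta\sqrt\ell\,I_p$$

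*simultaneously for all $1\le k\le\ell\le m$, where $C$ is an absolute constant.*

The index $k$ appears only in the bound, so it can be optimized separately in each direction. Suppose that the chain varies with $n$, that $p=o(n)$, that $\kappa$ stays bounded, and that $\|\sum_{j\ge k}\Gamma_j\|_{op}\to0$ as $k\to\infty$, uniformly in $n$. Then $\check H_m$ is asymptotically conservative in probability, uniformly over directions. With $\ell=\lceil1/\delta\rceil$, the estimator $\check H_\ell$ is consistent in operator norm. We do not claim that $\check H_m$ is consistent, or that $\check H_\ell$ estimates $H_0$ faster than a well tuned window estimator. The gain in rate concerns the sequence $\{\Gamma_j\}$.

## 4 A small example

A common truncation point has difficulty with directions that mix at different speeds. Take the AR(1) process with autocorrelation $0.98$ simulated by Kosorok (1998), and append one independent Gaussian white noise coordinate. The last diagonal entry of $\widehat\Gamma_1$ is negative with probability tending to $1/2$. On that event, the rule that stops at the first nonpositive eigenvalue retains only $\widehat\Gamma_0$, and it estimates the first Monte Carlo variance by $2.96+o_P(1)$ instead of $99$. So that rule can fail to be conservative when the $\Gamma_j$ are singular. Theorem 4 applies to this chain.

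A similar difficulty affects every scalar weighting of the lags. Let $p$ be even, with $p\ge\log n$ and $\delta\le1/8$. Consider a Gaussian chain with independent coordinates. The first $p/2$ are standard white noise, and the others are AR(1) processes with autocorrelation $1-\delta$ and variance $\delta$. This chain is reversible and satisfies (A) with $\kappa=4$.

**PROPOSITION 1** *For this chain there is an absolute constant $c>0$ such that*

$$\frac1p\,E\sum_{j=1}^{m-1}\inf_{w\in\mathbb R}\|w\widehat\Gamma_j-\Gamma_j\|^2\ge c\,\delta .$$

The bound covers all lag windows and truncation rules, including those chosen with knowledge of $\Gamma$. Since $p^{-1}\sum_{j\ge1}\|\Gamma_j\|^2\asymp\delta$, their relative error for $(\Gamma_j)_{j\ge1}$ stays bounded away from zero. In contrast, Theorem 3 gives errors $O(\delta^{3/2})$ under monotonicity, $O(\delta^{5/3})$ under convexity, and $O(\delta^{2-\epsilon})$ for $s=\infty$. These conclusions are unchanged if the coordinates are mixed by an unknown rotation.

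## 5 Proofs

*Proof of Lemma 1.* A sequence $T\in\mathcal C_1$ is the projection of $Y$ if and only if $\langle Y-T,F\rangle\le0$ for all $F\in\mathcal C_1$, with equality at $F=T$. Put $K_j=\sum_{i<j}T_i$ and $W=S-K$. Summation by parts gives

$$\langle Y-T,F\rangle=\langle W_m,F_{m-1}\rangle-\sum_{j=1}^{m-1}\langle W_j,\Delta F_{j-1}\rangle .$$

Here $F_{m-1}$ is arbitrary, and the increments of $F$ are arbitrary positive semidefinite matrices. The projection conditions are therefore $W_m=0$, $W_j\ge0$ and $\langle W_j,\Delta T_{j-1}\rangle=0$. This proves existence and uniqueness.

If $K+D$ is a convex minorant with $D\ge0$, then $D_0=D_m=0$ and $0\le D_j\le W_j$. Hence $\langle D_j,\Delta^2K_{j-1}\rangle=0$, and

$$0\le\sum_j\langle D_j,\Delta^2(K+D)_{j-1}\rangle=-\sum_j\|\Delta D_j\|^2 .$$

Thus $D=0$. □

The main work for Theorem 1 is the following lemma.

**LEMMA 2** *If $Z$ satisfies (1) and $F\in\mathcal C_r$ is fixed, then*

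$$E\sup_{F'\in\mathcal C_r}\left\{2\langle Z,F'-F\rangle-\|F'-F\|^2\right\}\le C\nu^2\,\mathrm{df}_\nu(F).$$

In the scalar case one can subdivide the index set until $F$ is nearly polynomial on each piece. For matrices, the right scale depends on the direction, and the relevant directions change with location. We replace the subdivision by positive contractions that increase down the dyadic tree. They play a role like that of Cuculescu's (1971) projections for noncommutative martingales.

*Proof.* Put $U=F'-F$. For a real sequence $\psi$, write $U(\psi)=\sum_j\psi_jU_j$, and for an interval $I$, write $U(I)=\sum_{j\in I}U_j$. We use the same notation for other matrix sequences.

The *root* is the smallest dyadic interval containing $\{0,\dots,m-1\}$. Let $\mathcal D$ be the tree of its dyadic subintervals that meet $\{0,\dots,m-1\}$, and let $\hat J$ denote the parent of $J$. The root is not interior, and children of interior intervals are interior. At most $r+3$ members of $\mathcal D$ of each length fail to be interior.

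*Step 1: a basis.* We use a discrete version of Alpert's (1993) construction. Let $\mathcal P_I\subset\mathbb R^m$ consist of the sequences that vanish off $I$ and agree on $I\cap\{0,\dots,m-1\}$ with a polynomial of degree less than $r$. For $|I|\ge2$, let $\Psi_I$ be an orthonormal basis of the orthogonal complement of $\mathcal P_I$ in the sum of the spaces of its children. For the root, adjoin an orthonormal basis of $\mathcal P_I$ itself. For $|I|=1$, let $\Psi_I$ be empty. Together these sets form an orthonormal basis of $\mathbb R^m$. Each $\Psi_I$ has at most $2r$ elements, and each element has at most two polynomial pieces.

A polynomial $f$ of degree less than $r$ on $N$ consecutive integers satisfies

$$\max_j|f_j|\le CN^{-1/2}\Big(\sum_jf_j^2\Big)^{1/2}.$$

This is trivial for bounded $N$. For large $N$ it follows from convergence of Riemann sums and equivalence of norms on the polynomials of degree less than $r$ on $[0,1]$. Since $f$ has at most $r$ monotone runs, its total variation obeys the same bound. Summation by parts and (1) now show that

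$$z_I\equiv\sum_{\psi\in\Psi_I}\|Z(\psi)\|_{op}$$

has $L^q$ norm at most $C\nu$. For interior $J$, let

$$\Lambda_J\equiv\sum_{i=0}^{\log_2|J|}2^{-i(r-1/2)}\max\{z_I:\ I\in\mathcal D,\ I\subset J,\ |I|=2^{-i}|J|\}.$$

The $i$th maximum has $L^q$ norm at most $C2^{i/q}\nu$. Because $r-1/2>1/q$,

$$Ez_I^2\le C\nu^2,\qquad E\Lambda_J^2\le C\nu^2.\tag{5}$$

*Step 2: the contractions.* Define $Q_I=\nu(\nu I_p+A_I)^{-1}$ for interior $I$, and $Q_I=0$ otherwise. These matrices are nonrandom and satisfy $0\le Q_I\le I_p$. With $e_I=\mathrm{tr}(I_p-Q_I)$,

$$\sum_{I\in\mathcal D}e_I\le C\,\mathrm{df}_\nu(F).\tag{6}$$

If $\hat J$ is interior, then $A_J\le A_{\hat J}$. Inversion reverses the Loewner order, so $B_J\equiv Q_J-Q_{\hat J}\ge0$ for every interior $J$. From now on, $J$ always denotes an interior interval. We have

$$Q_I=\sum_{J\supset I}B_J,\qquad\|B_J\|^2\le\mathrm{tr}\,B_J\le e_{\hat J},\qquad\langle B_J,A_J\rangle\le\langle Q_J,A_J\rangle=\nu e_J,\tag{7}$$

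where the first sum includes $J=I$ when $I$ is interior.

Expanding in the basis, write $\langle Z,U\rangle=T_1+T_2$, where

$$T_1=\sum_I\sum_{\psi\in\Psi_I}\langle Z(\psi)-Q_IZ(\psi)Q_I,U(\psi)\rangle,\qquad
T_2=\sum_I\sum_{\psi\in\Psi_I}\langle Q_IZ(\psi)Q_I,U(\psi)\rangle .$$

The identity $M-QMQ=(I_p-Q)M+QM(I_p-Q)$ gives $\|M-Q_IMQ_I\|\le2\|M\|_{op}\,e_I^{1/2}$. By Cauchy–Schwarz and Parseval,

$$T_1\le2\Big(\sum_Iz_I^2e_I\Big)^{1/2}\|U\|.\tag{8}$$

*Step 3: positivity.* Only interior intervals contribute to $T_2$. If such an interval $I$ has left endpoint $b$, then on $I$ the sequence $U_j$ differs from a polynomial of degree less than $r$ by

$$\sum_{i=b}^{j-r}\binom{j-i-1}{r-1}\Delta^rU_i .$$

Each $\psi\in\Psi_I$ annihilates these polynomials and has $\sum_j|\psi_j|\le|I|^{1/2}$. Consequently $U(\psi)=\sum_{i\in I}w_i\Delta^rU_i$, with $|w_i|\le|I|^{r-1/2}$.

Now $\Delta^rU_i$ is the difference of two positive semidefinite matrices whose sum is

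$$\eta_i\equiv\Delta^rF_i'+\Delta^rF_i=\Delta^rU_i+2\Delta^rF_i .$$

Also $\pm Q_IMQ_I\le\|M\|_{op}Q_I^2\le\|M\|_{op}Q_I$ for $M\in\mathbf M^p$. Hence $|\langle Q_IMQ_I,\Delta^rU_i\rangle|\le\|M\|_{op}\langle Q_I,\eta_i\rangle$. Using (7),

$$\begin{aligned}
T_2&\le\sum_{I\text{ interior}}z_I|I|^{r-1/2}\langle Q_I,\eta(I)\rangle
=\sum_J\sum_{I\subset J}z_I|I|^{r-1/2}\langle B_J,\eta(I)\rangle\\
&\le\sum_J\Lambda_J|J|^{r-1/2}\langle B_J,\eta(J)\rangle .
\end{aligned}\tag{9}$$

The last step holds because the dyadic subintervals of a given length partition $J$, and every $\langle B_J,\eta(I)\rangle$ is nonnegative.

*Step 4: smooth majorants.* Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and vanishes outside $(-1,2)$. For $j\in\mathbb Z$, put

$$\varphi_J(j)=\varphi\Big(\frac{j-\min J}{|J|}\Big),\qquad\chi_J(j)=(-1)^r|J|^{r-1/2}\Delta^r\varphi_J(j-r).$$

Since $J$ is interior, $\chi_J$ is supported in $\{0,\dots,m-1\}$. Positivity of $\eta$ and summation by parts give

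$$|J|^{r-1/2}\eta(J)\le|J|^{r-1/2}\sum_j\varphi_J(j)\eta_j\le U(\chi_J)+2A_J.\tag{10}$$

The sequence $\chi_J$ sums to zero and is supported within distance $C|J|$ of $J$. It satisfies $|\chi_J|\le C|J|^{-1/2}$ and $|\Delta\chi_J|\le C|J|^{-3/2}$. For interior $I$ with $|I|\le|J|$, subtracting from $\chi_J$ its value at a point of $I$ therefore yields

$$\Big|\sum_j\chi_I(j)\chi_J(j)\Big|\le C(|I|/|J|)^{3/2}.$$

For fixed $J$ and $i\ge0$, the supports overlap for at most $C2^i$ intervals of length $2^{-i}|J|$, and for at most $C$ intervals of length $2^i|J|$. The Gram matrix of the $\chi_J$ thus has bounded absolute row sums, and hence bounded operator norm. Applying this entry by entry,

$$\sum_J\|U(\chi_J)\|^2\le C\|U\|^2 .$$

Together with (7)–(10), this gives $\langle Z,U\rangle\le\alpha\|U\|+\zeta$, where

$$\alpha=2\Big(\sum_Iz_I^2e_I\Big)^{1/2}+C\Big(\sum_J\Lambda_J^2e_{\hat J}\Big)^{1/2},\qquad\zeta=2\nu\sum_J\Lambda_Je_J .$$

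Neither quantity depends on $F'$, so the supremum in the lemma is at most $\alpha^2+2\zeta$. Each interval has at most two children, and (5) and (6) complete the proof. □

*Proof of Theorem 1.* For $F\in\mathcal K$, the projection inequality $\langle Y-\widehat\Theta,F-\widehat\Theta\rangle\le0$ rearranges, as in Bellec (2018), to

$$\|\widehat\Theta-\Theta\|^2\le\|F-\Theta\|^2+2\langle Z,\widehat\Theta-F\rangle-\|\widehat\Theta-F\|^2 .$$

Lemma 2 gives (2).

Let $d_\ell$ be the contribution to $\mathrm{df}_\nu(F)$ of the interior intervals of length $\ell$. There are $N\le m/\ell$ of them, and each index belongs to at most three of the sets $I^*$. Each trace is at most $\mathrm{rank}(A_I)$, and rank is subadditive. With $R=R(F)\in[p,mp]$, we obtain $d_\ell\le\min\{mp/\ell,3R\}$. The sum over dyadic $\ell$ is at most $CR\log(emp/R)$. Since $x\log(emp/x)$ increases on $[p,mp]$, also $p\log(em)\le R\log(emp/R)$. This proves (3).

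For (4), put $x=m/\ell$ and $h(t)=t/(\nu+t)$. The matrices $A_I$ with $|I|=\ell$ sum to at most $B=3x^{-(r-1/2)}m^{1/2}V(F)$. The map $A\mapsto\mathrm{tr}\,h(A)$ is increasing and concave on positive semidefinite matrices. If $N\ge1$, Jensen's inequality gives

$$d_\ell\le N\,\mathrm{tr}\,h(B/N)\le\sum_{i=1}^p\min\left\{x,\ 3x^{-(r-1/2)}m^{1/2}v_i/\nu\right\}.$$

The values of $x$ form a geometric progression. Summing on each side of the point where the two terms are equal gives at most $C(m^{1/2}v_i/\nu)^{2/(2r+1)}$ for each $i$. □

*Proof of Theorem 2.* Put $d=p(p+1)/2$. The upper bounds follow from Theorem 1 and from $E\|\widehat\Theta-\Theta\|^2\le E\|Z\|^2=\sigma^2md$, which holds for $\Theta\in\mathcal C_r$ because projection is nonexpansive.

*The minimax bound in (i).* The constant sequences form a $d$-dimensional subspace of $\mathcal F$, with minimax risk $\sigma^2d$. We may therefore assume $k\ge1$. Let $N=\min\{m,\lfloor k\rfloor\}$ and $\ell=\lfloor m/N\rfloor\ge m/(2k)$.

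Fix a smooth function $\omega$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For $0\le b<N$, let $\psi_b$ be the unit vector proportional to $\omega\{(j-b\ell+1/2)/\ell\}$. These vectors have disjoint supports, and $|\Delta^r\psi_b|\le C\ell^{-r-1/2}$. With $a=vm^{-r}/2$, consider

$$\Theta_j=a\binom jrI_p+\sum_b\psi_b(j)M_b,\qquad\|M_b\|_{op}\le\rho\equiv c_0\sigma\sqrt p .$$

At each $j$, at most $r+1$ of the $\Delta^r\psi_b(j)$ are nonzero. The definition of $k$ gives $a\ell^{r+1/2}\ge c\sigma\sqrt p$. For small $c_0=c_0(r)$, we thus have $0\le\Delta^r\Theta_j\le2aI_p$, so $\Theta\in\mathcal F$.

By sufficiency, and using independent priors on the $M_b$, the minimax risk is at least $N$ times the Bayes risk $B$ for estimating one matrix $M$ from $M+Z_0$. Any prior supported on $\{\|M\|_{op}\le\rho\}$ may be used.

Let $M$ be distributed as $\epsilon Z_0$ and independent of $Z_0$, where $0<\epsilon\le1$. This Gaussian prior has Bayes risk $d\sigma^2\epsilon^2/(1+\epsilon^2)\ge\epsilon^2\sigma^2p^2/4$. Take as our prior its conditional law given $\|M\|_{op}\le\rho$. The corresponding Bayes rule has operator norm at most $\rho$. Evaluating that rule under the unconditioned prior gives

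$$\frac{\epsilon^2\sigma^2p^2}4\le B+4p\,E\big[\|M\|_{op}^2;\ \|M\|_{op}>\rho\big]\le B+\frac{4p\,E\|M\|_{op}^4}{\rho^2}\le B+\frac{C\epsilon^4\sigma^2p^2}{c_0^2}.$$

A small choice of $\epsilon=\epsilon(r)$ yields $B\ge c\sigma^2p^2$, as required.

*The logarithmic term in (i).* At $\Theta=0$,

$$\|\widehat\Theta\|^2=\sup_{F\in\mathcal C_r}\{2\langle Z,F\rangle-\|F\|^2\}.$$

For $0\le i\le\log_2m$, let $b_i$ be the unit vector that is a positive multiple of $(-1)^r(2^i-j)_+^r$. Then $\Delta^rb_i\ge0$, $|b_i|\le C2^{-i/2}$, and $b_i$ has $2^i$ nonzero entries. The inner product of $b_i$ and $b_l$ is at most $C2^{-|i-l|/2}$, so their Gram matrix has bounded norm. Taking $F=c\sum_ib_i[Z(b_i)]^+$ with $c$ small gives

$$\|\widehat\Theta\|^2\ge c\sum_i\|[Z(b_i)]^+\|^2 .$$

By symmetry each summand has mean $\sigma^2d/2$. Thus the risk at zero is at least $c\sigma^2p^2\log(em)$. Together with the minimax bound, this completes (i).

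*The minimax bound in (ii).* Let $N=\min\{\lfloor R/p\rfloor-1,\ m-r\}$. The sequences with $\Delta^r\Theta_j=0$ for $j\ge N$ form a space of dimension $(N+r)d$. Its intersection with $\mathcal C_r$ lies in $\mathcal F'$ and is a cone with nonempty interior in that space, so it contains arbitrarily large balls of that space. The minimax risk is therefore at least $\sigma^2(N+r)d\ge\sigma^2\lfloor R/p\rfloor d\ge\sigma^2pR/4$. □

Theorems 3 and 4 require two more lemmas. From here on, $Z_j=\widehat\Gamma_j-\Gamma_j$ for $0\le j<m$, and $\Gamma$ denotes $(\Gamma_0,\dots,\Gamma_{m-1})$. By reversibility and the spectral theorem, $G_k=\int\lambda^k\,d\mathcal E(\lambda)$ for a positive semidefinite matrix measure $\mathcal E$ on $[-1,1]$.

**LEMMA 3** *We have $\Gamma\in\mathcal G_\infty$. If $\sum_{j\ge0}\Gamma_j\le bI_p$, then $\sum_{j\ge m}\|\Gamma_j\|^2\le pb^2/m$ and, for every $\nu>0$,*

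$$\mathrm{df}_\nu\big((-1)^r\Gamma\big)\le Cp\left\{\log(em)+(b/\nu)^{1/(r+1)}\right\}.$$

*Proof.* Let $\mathcal M$ be the image of $(1+\lambda)\,d\mathcal E(\lambda)$ under $\lambda\mapsto\lambda^2$. Then

$$(-1)^t\Delta^t\Gamma_j=\int x^j(1-x)^t\,d\mathcal M(x)\ge0 .$$

Monotonicity gives $\Gamma_j\le b(j+1)^{-1}I_p$, which proves the tail bound.

We also have $\int(1-x)^{-1}d\mathcal M\le bI_p$, and $x^j(1-x)^{r+1}\le Cj^{-r-1}$ for $j\ge1$ and $0\le x\le1$. Thus $(-1)^r\Delta^r\Gamma_j\le Cb\,j^{-r-1}I_p$. For an interior interval with length $\ell$ and left endpoint $a\ell$, where $a\ge2$, it follows that

$$A_I\le Cb\,\ell^{-1/2}a^{-r-1}I_p .$$

The interval with $a=1$ contributes at most $p$. Hence the intervals of length $\ell$ contribute at most

$$p+p\sum_{a\ge2}\min\{1,\ Cb\nu^{-1}\ell^{-1/2}a^{-r-1}\}\le p+Cp\,(b\nu^{-1}\ell^{-1/2})^{1/(r+1)}.$$

Summing over dyadic $\ell\le m$ finishes the proof. □

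**LEMMA 4** *Assume $m\ge1$.*

*(i) Under (A), $\sum_j\Gamma_j\le4\kappa I_p$. Moreover, $\xi\equiv\max\{\|Z\|_{ms},\|\widehat G_0-G_0\|_{op}\}$ satisfies, with an absolute constant $C$,*

$$\Pr\{\xi>C\kappa\delta(1+y)\}\le2e^{-y(p+\log n)},\qquad y\ge0 .$$

*(ii) Under (B), condition (1) holds with $\nu=C'n^{-1/2}$, where $C'$ depends on the chain and $q$ but not on $n$.*

*Proof.* Fix a unit vector $u$. Write $x_i=u^T(\beta_i-\mu)$ and $\gamma_k=u^TG_ku$. Let $L\subset\{0,\dots,2m-1\}$ be an interval of $h$ lags.

(i) Applying (A) to linear functions shows that the covariance matrix of $(x_1,\dots,x_N)$ is at most $2\kappa I_N$. Apply this to $N^{-1/2}\sum_i(\pm1)^ix_i$ and let $N\to\infty$. Fatou's lemma gives

$$\int\frac{1\pm\lambda}{1\mp\lambda}\,d(u^T\mathcal Eu)\le2\kappa,\qquad\text{so that}\qquad\int\frac{d(u^T\mathcal Eu)}{1-|\lambda|}\le4\kappa .$$

Hence $\sum_{k\ge0}|\gamma_k|\le4\kappa$ and $k|\gamma_k|\le4\kappa$. This proves the first claim.

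Let $x=(x_1,\dots,x_n)^T$, and let $T$ be the symmetric matrix with $x^TTx=\sum_{k\in L}\sum_{i\le n-k}x_ix_{i+k}$. Then $\|T\|_{op}\le h$ and $\|T\|^2\le nh$. If $\Pi$ is the centering projection on $\mathbb R^n$,

$$\sum_{k\in L}u^T\widehat G_ku=n^{-1}x^T\Pi T\Pi x .$$

The matrix $T-\Pi T\Pi=(I_n-\Pi)T+\Pi T(I_n-\Pi)$ has trace norm at most $2h$. Also $n^{-1}Ex^TTx=\sum_{k\in L}(1-k/n)\gamma_k$. The bias of the displayed sum is therefore at most $8\kappa h/n$.

We use the following theorem of Adamczak (2015). If a centered vector $x$ has the convex concentration property in (A), then for each fixed matrix $B$ and each $t>0$, with probability at least $1-2e^{-t}$,

$$|x^TBx-Ex^TBx|\le C\kappa\left(\|B\|\sqrt t+\|B\|_{op}\,t\right).$$

Take $B=\Pi T\Pi$ and $t=(3+y)n\delta^2$. Let $u$ range over a $1/4$-net of the unit sphere with at most $9^p$ points; the quadratic form on such a net controls the operator norm within a factor two. Let $L$ range over the at most $n^2$ intervals of lags. Since $9^pn^2\le e^{3n\delta^2}$, with probability at least $1-2e^{-yn\delta^2}$,

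$$\xi\le C\kappa\left\{(t/n)^{1/2}+m^{1/2}t/n\right\}\le C\kappa\delta(1+y).$$

(ii) In this part, constants may depend on the chain. Extend the chain to all integer times, with natural filtration $\{\mathcal H_t\}$ and transition operator $P$. By interpolation between $L^2$ and $L^\infty$, there is $\rho<1$ such that $P^i$ has norm at most $C\rho^i$ on the mean zero functions in $L^a$, for $a\in\{2,q,2q\}$.

Suppose that $W_t$ is $\mathcal H_t$-measurable and $\|E[W_t\mid\mathcal H_{t-i}]\|_{L^a}\le b_i$ for all $t$ and $i\ge0$, with $\sum b_i<\infty$. Expand

$$W_t=\sum_{i\ge0}\left\{E[W_t\mid\mathcal H_{t-i}]-E[W_t\mid\mathcal H_{t-i-1}]\right\}.$$

Burkholder's inequality, applied for each $i$, shows that a sum of $N$ consecutive $W_t$ has $L^a$ norm at most $C\sqrt N\sum b_i$. In particular, a sum of $N$ consecutive $x_t$ has $L^{2q}$ norm at most $C\sqrt N$.

Now write $x_t=f(X_t)$ and take $W_t=\sum_{k\in L,\,k<t}(x_tx_{t-k}-\gamma_k)$. In $E[W_t\mid\mathcal H_{t-i}]$, the terms with $k\ge i$ sum to

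$$P^if(X_{t-i})\sum_kx_{t-k}-\sum_k\gamma_k ,$$

which has $L^q$ norm at most $C\rho^i\sqrt h$ by Hölder's inequality. Each term with $k<i$ equals $P^{i-k}(fP^kf-\gamma_k)(X_{t-i})$ and has $L^q$ norm at most $C\rho^i$. We may thus take $b_i=C(\sqrt h+i)\rho^i$, and obtain

$$\Big\|n^{-1}\sum_{t=1}^nW_t\Big\|_{L^q}\le C(h/n)^{1/2}.$$

Centering at $\hat\mu_n$ changes each empirical autocovariance by at most $C/n$ in $L^q$, by Hölder's inequality and the partial sum bound. The bias $k|\gamma_k|/n$ is also at most $C/n$. These terms total $Ch/n\le C(h/n)^{1/2}$. A finite net of directions $u$ now gives (1). □

*Proof of Theorem 3.* The set $(-1)^r\mathcal G_s$ is a closed convex subset of $\mathcal C_r$ and contains $(-1)^r\Gamma$. Whenever (1) holds and $\sum_j\Gamma_j\le bI_p$, Theorem 1 and Lemma 3 give

$$\frac1pE\sum_{j\ge0}\|\widetilde\Gamma_j-\Gamma_j\|^2\le C\left\{\nu^2\log(em)+b^{1/(r+1)}\nu^{2-1/(r+1)}+b^2/m\right\}.\tag{11}$$

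Under (A), Lemma 4 gives $E\xi^4\le C\kappa^4\delta^4$. We can therefore take $q=4$, $\nu=C\kappa\delta$ and $b=4\kappa$. Since $m\asymp\delta^{-2}$ and $\delta\le1/2$, the right side of (11) is at most $C\kappa^2\delta^{2-1/(r+1)}$. Under (B), $b$ is finite and $\nu=C'n^{-1/2}$, which proves (ii).

It remains to treat $\check\Gamma$. Let $F,F'\in\mathcal C_r$ satisfy $\|F'-F\|_{ms}\le\nu$. The nonrandom sequence $F'-F$ then satisfies (1) with $q=4$. Using it as the error sequence in Lemma 2 gives the deterministic inequality

$$\|F'-F\|^2\le C\nu^2\,\mathrm{df}_\nu(F).\tag{12}$$

Because $\Gamma\in\mathcal G_s$, the definition of $\check\Gamma$ gives

$$\|\check\Gamma-\Gamma\|_{ms}\le2\|Z\|_{ms}\le2\xi.\tag{13}$$

For each realization with $\xi>0$, apply (12) to $(-1)^r\Gamma$ and $(-1)^r\check\Gamma$ with $\nu=2\xi$; if $\xi=0$, the two sequences coincide. By Lemma 3, $p^{-1}\sum_{j\ge0}\|\check\Gamma_j-\Gamma_j\|^2$ is at most the right side of (11) with $\nu=2\xi$ and $b=4\kappa$. Taking expectations completes the proof. □

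*Proof of Theorem 4.* By (13), for $1\le k\le m$,

$$\Big\|\check H_k-H_0+2\sum_{j\ge k}\Gamma_j\Big\|_{op}\le\xi+4\xi\sqrt k\le5\xi\sqrt k .$$

All $\check\Gamma_j$ are positive semidefinite, so $\check H_k\le\check H_\ell$ for $k\le\ell$. This gives the lower bound with $5\xi$ in place of $C\kappa\delta$. Taking $k=\ell$ and using $\Gamma_j\ge0$ gives the upper bound in the same form. Lemma 4(i) with $y=1$ finishes the proof. □

*Proof of Proposition 1.* The assumptions give $n\ge128$, $1/\delta<m$ and $p/n\ge\delta^2/2$. Fix $1\le j\le1/\delta$. Then $\Gamma_j=\mathrm{diag}(0,a_jI_{p/2})$, where

$$a_j=\delta(2-\delta)(1-\delta)^{2j}\in[\delta/16,\ 2\delta].$$

Let $D_1$ and $D_2$ be the two diagonal blocks of $\widehat\Gamma_j$. Take $T$ as in Lemma 4, with $L=\{2j,2j+1\}$. Since $2j\le\sqrt{2n}$,

$$\|\Pi T\Pi\|^2\ge\|T\|^2-2\|T\|_{op}^2\ge n-2j-9\ge n/2 .$$

Every entry of $D_1$ is a bilinear or quadratic form in standard normal vectors with matrix $\Pi T\Pi/n$, so its second moment is at least $1/(2n)$. Hence $E\|D_1\|^2\ge p\delta^2/16$.

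Lemma 4 gives $E\|D_1\|^4\le Cp^2\delta^4$ and $E\|D_2\|^2\le Cp\delta^2$. By the Paley–Zygmund and Markov inequalities, there is an event of probability at least $c$ on which

$$\|D_1\|^2\ge p\delta^2/32\qquad\text{and}\qquad\|D_2\|^2\le Cp\delta^2 .$$

On this event, consider any real $w$. If $|w|\,\|D_2\|\le\|\Gamma_j\|/2$, the second block of $w\widehat\Gamma_j-\Gamma_j$ has norm at least $\|\Gamma_j\|/2$. Otherwise $|w|\ge c$, and the first block has norm at least $c\|D_1\|$. In either case $\|w\widehat\Gamma_j-\Gamma_j\|^2\ge cp\delta^2$. Taking expectations and summing over the $\lfloor1/\delta\rfloor$ values of $j$ proves the result. □
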